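# Control by Deleting Players with an Inverse-Polynomial Penrose–Banzhaf Margin Is NP-Intermediate Unless NP ⊆ SUBEXP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted voting games model bodies whose members hold unequal numbers of votes. A chair may try to change one member's power by deleting others. Kaczmarek and Rothe proved several such control problems $\mathrm{NP}^{\mathrm{PP}}$-complete for the probabilistic Penrose–Banzhaf index, using games in which the power at stake is exponentially small. We determine how much of this protection remains when differences below an additive margin $\varepsilon$ are ignored. For all five usual goals, an attack within $\varepsilon$ of the best one can be found in time $n^{2^{O(\sqrt{\log(1/\varepsilon)})}}$, up to a factor polynomial in the input length. This holds for $n$ players with arbitrary weights, even in vector weighted voting games of fixed dimension. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the $O$ cannot be replaced by $o$, even for ordinary games with polynomially bounded weights. Under the same assumption, control with an inverse-polynomial margin is a promise problem in NP that is neither NP-hard nor solvable in quasipolynomial time.

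## 1 Introduction

Weighted voting games (WVGs) describe decisions in councils, parliaments, and shareholder meetings [3]. A player's influence need not be proportional to her weight, so it is measured by a power index. We consider the probabilistic Penrose–Banzhaf index [8], the probability that her vote is decisive when the others vote by fair coin flips.

Power can be manipulated by changing the quota [22] or by merging and splitting players [2, 18]. Rey and Rothe [19] introduced control by adding or deleting players, with the goals of decreasing, nonincreasing, maintaining, nondecreasing, or increasing a given player's power. Kaczmarek and Rothe studied a variant with a changing quota [13] and proved control by adding players $\mathrm{NP}^{\mathrm{PP}}$-complete [14]. They then did the same for deleting players, for the Penrose–Banzhaf index and the first three goals [15].

These results are meant to protect voting bodies. Kaczmarek and Rothe point out that NP-hardness is a weak defense against SAT solvers, whereas $\mathrm{NP}^{\mathrm{PP}}$ lies far beyond their reach. In the games of their reduction, however, the distinguished player's power is exponentially small both before and after the attack. Their motivating example, a country leaving the EU, concerns changes that the remaining members can notice. How hard is control when only such changes count?

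We answer this question with matching bounds for additive margins.

- An attack within $\varepsilon$ of the best one can be found in time $n^{2^{O(\sqrt{\log(1/\varepsilon)})}}$ times a polynomial (Theorem 1). The algorithm allows any fixed number of weight systems and quotas that shrink with the total weight. Both features occur in the EU Council.
- Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, this bound is optimal up to the constant in the top exponent, for every goal. This holds already for one weight system, a fixed quota, polynomially bounded weights, and $\varepsilon=1/n$ (Theorems 3 and 5).

Under this assumption, then, an inverse-polynomial margin removes even NP-hardness, yet leaves a problem that needs more than quasipolynomial time. The algorithm depends on the choice of index: minimizing Shapley–Shubik power to within $n^{-4}$ is NP-hard (Proposition 6). Our constants are large, so we do not propose the algorithm for practical use.

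We know of no earlier results on controlling WVGs with a margin. The closest algorithm is De's $n^{\tilde O(1/\varepsilon^2)}$ scheme for stochastic knapsack [6], which covers weighted sums of fair coins and builds on Servedio's critical index [20]. Like De, we run a dynamic program over moments. Covering sums of random variables by matching moments or Fourier transforms goes back to [5, 7], where the summands are small integers. To handle arbitrary weights, we use level sets and dissociated sets from Littlewood–Offord theory [11, 21]. Our main step shows that, once a few players are set aside, moments in only $O(\sqrt{\log(1/\varepsilon)})$ variables suffice.

The lower bound faces the difficulty stressed in [15]: the chair may delete any player of the construction. As there, we make unintended deletions move the index the wrong way. We must also keep the effect of the intended deletions noticeable. We do so by testing for a perfect matching of size $m$ with only $O(\log^2m)$ auxiliary variables.

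Section 2 gives the definitions and the facts we cite, Section 3 the results, and Section 4 open questions. Two lemmas are proved in the appendix.

## 2 Preliminaries

**Definition 1.** A *WVG* $\mathcal G=(w_1,\dots,w_n;q)$ has players $N=\{1,\dots,n\}$, nonnegative integer weights $w_i$, and a quota $q$. A coalition $T$ wins if $w(T)=\sum_{i\in T}w_i\ge q$. In a *$c$-dimensional game*, the weights and the quota lie in $\mathbb N^c$, and winning is a monotone Boolean function of the $c$ tests $w(T)_a\ge q_a$.

Taking the conjunction of the tests gives the usual vector WVGs. Throughout, $X_1,X_2,\dots$ are independent uniform bits, and $S_K=\sum_{i\in K}w_iX_i$.

**Definition 2.** With $K=N\setminus\{p\}$, the *probabilistic Penrose–Banzhaf index* (PBI) of player $p$ is
$$\beta(\mathcal G,p)=\Pr[S_K+w_p\text{ is a winning weight}]-\Pr[S_K\text{ is a winning weight}].$$

Given a limit $k$, call $M\subseteq N\setminus\{p\}$ *admissible* if $1\le|M|\le k$. Let $\mathcal G_{\setminus M}$ be the game without the players in $M$, and put
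$$\Delta(M)=\beta(\mathcal G_{\setminus M},p)-\beta(\mathcal G,p).$$
The quota stays fixed unless we speak of *adjusted quotas*. In that case $q_a$ becomes $q_a-\rho_aw(M)_a$ for given rationals $\rho_a\in[0,1]$, which includes proportional rescaling as in [13].

> **Margin-Control-by-Deleting-Players-to-Decrease-PBI**
>
> **Given:** A WVG $\mathcal G$, a player $p$, a limit $k$, and a margin $\varepsilon$, with the integer $1/\varepsilon$ in unary.
>
> **Question:** Is $\Delta(M)\le-\varepsilon$ for some admissible $M$ (yes), or is $\Delta(M)\ge\varepsilon$ for all admissible $M$ (no)? One of the two is promised to hold.

For *increasing*, replace $\Delta$ by $-\Delta$. For *maintaining*, distinguish $\Delta(M)=0$ for some admissible $M$ from $|\Delta(M)|\ge\varepsilon$ for all of them. Under these promises, nonincreasing coincides with decreasing and nondecreasing with increasing. The three *margin problems* therefore cover all five goals.

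**Example 1.** In $(1,1,1,1,1;3)$, each player has index $3/8$. Deleting one other player maintains it, and deleting two lowers it to $1/4$. With $k=2$ and $\varepsilon=1/8$, this is a yes-instance for decreasing.

We write $\ell$ for the input length and let $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{\ell^\gamma})$. The exponential time hypothesis [12] implies $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. We reduce from the following NP-complete problem [16].

> **3-Dimensional-Matching**
>
> **Given:** A set $F$ of triples $i=(i_1,i_2,i_3)$ of labels from $\{0,1\}^d$, and $m=2^d$ in unary.
>
> **Question:** Is there a perfect matching, that is, a set of $m$ triples from $F$ in which every label occurs in each position?

Padding with isolated triples justifies taking $m$ to be a large power of two. We may also assume $f=|F|>m$.

For a real random variable $Z$, let $Q(Z,\tau)=\sup_y\Pr[y\le Z<y+\tau]$. We use two known results.

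**Fact A** (Esseen [9]). There is an absolute constant $C_0\ge1$ such that every sum $Z=\sum_iu_iX_i$ with real $u_i$ satisfies
$$Q(Z,1)\le C_0\int_{-1}^1|\mathbb E e^{2\pi\mathrm itZ}|\,dt\qquad\text{and}\qquad Q(Z,1)^2\sum_i\min(u_i^2,1)\le C_0^2.$$

**Fact B** (Gopalan, Klivans, and Meka [10]). For fixed $c$, the number of $0/1$ solutions of $c$ knapsack constraints with nonnegative coefficients can be approximated within a factor $1+\varepsilon$ in deterministic time $\mathrm{poly}(\ell,1/\varepsilon)$.

## 3 Complexity of Control by Deleting Players with a Margin

We start with the algorithm, which needs no promise.

**Theorem 1.** *Fix $c$. Given a $c$-dimensional game with fixed or adjusted quotas, a player $p$, a limit $k$, and $0<\varepsilon\le1/2$, one can find admissible sets that minimize $\Delta$, $-\Delta$, and $|\Delta|$, each up to additive error $\varepsilon$, in deterministic time*
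$$n^{2^{O(\sqrt{\log(1/\varepsilon)})}}\,\mathrm{poly}(\ell).$$

The proof compares characteristic functions $\varphi(t)=\mathbb Ee^{2\pi\mathrm i\,t\cdot Z}$. The next lemma, proved in Appendix A, converts this into a comparison of probabilities with no dependence on the size of the weights. Inequalities between vectors are coordinatewise, and implied constants may depend on $c$.

**Lemma 2.** *Let $Z,Z'$ be two sums of the form $\sum_iu_iX_i$ with $u_i\in\mathbb R^c$. Suppose that both satisfy $\sum_i\min(u_{i,a}^2,1)\le m$ for every coordinate $a$, where $m\ge2$ is an integer. If their characteristic functions differ by at most $2\eta$ on $[-1/\eta,1/\eta]^c$, then for all $y\in\mathbb R^c$,*
$$|\Pr[Z\ge y]-\Pr[Z'\ge y]|\le\sum_a\Pr\left[|Z_a-y_a|<\tfrac12\right]+O(1/m+\eta m^{3c}).$$

*Proof of Theorem 1.* Let $h=\Theta(\sqrt{\log(1/\varepsilon)})$ be a sufficiently large integer, and put
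$$\eta=2^{-h^2},\qquad\delta=\eta^{1/(8c^2)},\qquad\theta=\eta^2,\qquad\xi=\eta^2/n.$$
We construct a list of subsets of $N\setminus\{p\}$ with the following property. For every $K\subseteq N\setminus\{p\}$, it contains a set $K'$ with $|K'|=|K|$ such that, for all $y\in\mathbb R^c$,
$$\big|\Pr[S_K\ge y+\rho w(K)]-\Pr[S_{K'}\ge y+\rho w(K')]\big|=O(\delta).\tag{1}$$
Here $\rho$ acts coordinatewise, and $\rho=0$ for fixed quotas.

Such a list suffices. Expand the winning rule as a multilinear polynomial in its $c$ tests. When the players in $K$ remain besides $p$, the index of $p$ is then a fixed linear combination of $O(1)$ probabilities as in (1). So every admissible deletion is matched, within $O(\delta)$, by an admissible deletion from the list. We estimate the indices of the latter by Fact B, applied to the complemented votes, and return the best ones. Our choice of $h$ makes the total error at most $\varepsilon$.

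**Constructing the list.** Enumerate all choices of the following data:

1. powers of two $\tau_1,\dots,\tau_c$ with $1\le\tau_a\le2w(N)_a+2$;
2. sets $H,\Lambda\subseteq N\setminus\{p\}$ with $|H|\le h^32^{8h}$ and $c+|\Lambda|\le h^3$;
3. vectors $b_1,\dots,b_d\in(\xi\mathbb Z)^{c+|\Lambda|}$ with $d\le(2c+1)h$ and $|b_j|_\infty\le2^{-3h}$.

Put $u_{i,a}=w_{i,a}/\tau_a$. Say that $\Lambda$ *represents* player $i$ if
$$u_i=\theta e_i+\sum_{j\in\Lambda}r_{ij}u_j\quad\text{for some }e_i\in(-1,1)^c\text{ and }r_{ij}\in\{0,\pm1\}.\tag{2}$$
Call $i\notin H\cup\{p\}$ *eligible* if $\Lambda$ represents it. Find one representation by exhaustive search, and write $r_i=(e_i,(r_{ij})_{j\in\Lambda})$. The *features* of $i$ are:

- the number $1$ and the numbers $\min(u_{i,a}^2,1)$;
- the entries of $r_i$ and all products of two entries, including squares;
- all monomials of degree at most $2h+1$ in $r_i\cdot b_1,\dots,r_i\cdot b_d$.

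There are at most $2^{2h+1+d}$ such monomials, and hence $2^{O(h)}$ features, all in $[-1,1]$. Round each down to a multiple of $\xi$. By dynamic programming, find one set $L'$ of eligible players for each attainable sum of rounded feature vectors, and put $H\cup L'$ on the list.

There are $(2n/\xi+1)^{2^{O(h)}}=n^{2^{O(h)}}$ such sums and $n^{2^{O(h)}}\mathrm{poly}(\ell)$ choices of data. This gives the claimed running time. We now fix $K$ and identify data for which (1) holds.

**Choosing the scales.** Let $\tau_a\ge1$ be the least power of two with $Q(S_{K,a},\tau_a)\ge\delta$. By minimality,
$$\tau_a=1\quad\text{or}\quad Q(S_{K,a},\tau_a)<2\delta.\tag{3}$$
Write $\langle y\rangle\in[-\frac12,\frac12)$ for $y$ modulo $1$. For a set $U$ of players, let $\varphi_U$ be the characteristic function of $\sum_{i\in U}u_iX_i$, and let $E_U(t)=\sum_{i\in U}\langle u_i\cdot t\rangle^2$. Then
$$|\varphi_U(t)|=\prod_{i\in U}|\cos(\pi u_i\cdot t)|\le2^{-E_U(t)}.\tag{4}$$

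Consider the segment $[-1,1]$ of the $a$-th coordinate axis. Wherever $E_K>h^2/c^2$, we have $|\varphi_K|\le\delta^8$. By Fact A, the remaining points have measure at least $\delta/C_0-2\delta^8\ge\delta^2$. Let $T_0\subseteq[-1,1]^c$ be the product of these $c$ sets. Since $\sqrt{E_K}$ is subadditive,
$$\operatorname{vol}(T_0)\ge\delta^{2c}\ge\eta\qquad\text{and}\qquad E_K\le h^2\text{ on }T_0.\tag{5}$$

**Choosing $H$ and $\Lambda$.** Call $U\subseteq K$ *dissociated* if every nontrivial $\{0,\pm1\}$-combination of $(u_i)_{i\in U}$ has maximum norm at least $\theta$. A maximal dissociated subset of a set represents every member of that set.

Dissociated sets are small, by a Riesz-product argument of the kind underlying Chang's lemma [4]. The probability density
$$\chi(t)=\prod_a\theta\left(\frac{\sin\pi\theta t_a}{\pi\theta t_a}\right)^2$$
has Fourier transform $\prod_a\max(0,1-|y_a|/\theta)$. Expanding the product below therefore gives, for dissociated $U$,
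$$\int\chi(t)\prod_{i\in U}\left(1+\tfrac12\cos(2\pi u_i\cdot t)\right)dt=1.$$
For $t\in T_0$ we have $\chi(t)\ge(\theta/2)^c$, and at most $36h^2$ players satisfy $|\langle u_i\cdot t\rangle|>1/6$. Their factors are at least $1/2$, and all other factors are at least $5/4$. Thus
$$1\ge\eta(\theta/2)^c(5/4)^{|U|}(2/5)^{36h^2}.$$
Hence $|U|=O(h^2)$, and in particular $c+|U|\le h^3$.

Remove from $K$, one after another, $2^{8h}$ possibly empty layers, each a maximal dissociated subset of what is left. Let $H$ be their union, let $L=K\setminus H$, and let $\Lambda$ be a maximal dissociated subset of $L$. Every player of $L$ is represented by $\Lambda$ and also by each layer. Define
$$x(t)=\big(\theta t,(\langle u_j\cdot t\rangle)_{j\in\Lambda}\big).$$
By (2), $u_i\cdot t\equiv r_i\cdot x(t)\pmod1$ for each eligible $i$.

Suppose that $|t|_\infty\le1/\eta$ and $E_H(t)\le h^2$. By averaging, some layer has $|\langle u_j\cdot t\rangle|\le h2^{-4h}$ for all its members. This layer represents every $i\in\Lambda$, so $|\langle u_i\cdot t\rangle|\le h^42^{-4h}+c\eta\le2^{-3h}$. Consequently,
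$$|x(t)|_\infty\le2^{-3h},\qquad\langle u_i\cdot t\rangle=r_i\cdot x(t),\qquad|r_i\cdot x(t)|\le2^{-2h}\tag{6}$$
for every eligible $i$, whether or not $i\in K$.

**Choosing the vectors $b_j$.** Let
$$T=\{t:|t|_\infty\le1/\eta,\ E_H(t)\le h^2,\ E_L(t)\le2h^2\}.$$
By (5), $\operatorname{vol}(T)\ge\eta$. Let $d\le h^3$ be the dimension of the span of $x(T)$. Choose $t_1,\dots,t_d\in T$ such that $x(t_1),\dots,x(t_d)$ span a parallelepiped of at least half the supremum of such volumes. (This is an approximate barycentric spanner [1].) By Cramer's rule, every $t\in T$ satisfies
$$x(t)=\sum_j\gamma_j(t)x(t_j)\quad\text{with }|\gamma_j(t)|\le2.\tag{7}$$

We claim that the $2^{hd}$ translates $T+5\sum_jk_jt_j$, with integers $0\le k_j<2^h$, are pairwise disjoint. Suppose that $t-t'+5\sum_j(k_j-k_j')t_j=0$ for some $t,t'\in T$. Then the vector
$$x(t)-x(t')+5\sum_j(k_j-k'_j)x(t_j)$$
has integer entries. By (6), its maximum norm is at most $(2+5h^32^h)2^{-3h}<1$, so it vanishes. Now (7) and linear independence give $5|k_j-k_j'|\le4$ for all $j$, proving the claim.

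All these translates lie in a cube of side $2(1+5h^32^h)/\eta\le\eta^{-2}$. Comparing volumes yields $2^{hd}\eta\le\eta^{-2c}$, that is,
$$d\le(2c+1)h.$$
Let $b_j$ be $x(t_j)$ with its entries rounded toward zero to multiples of $\xi$. The data we have chosen are thus among those enumerated.

**Comparing the two sets.** For these data, the list contains a set $K'=H\cup L'$ such that $L'$ and $L$ have the same rounded feature sums. Their exact feature sums differ by at most $n\xi=\eta^2$. In particular, $|K'|=|K|$. We show that
$$|\varphi_K(t)-\varphi_{K'}(t)|\le2\eta\qquad\text{for }|t|_\infty\le1/\eta.\tag{8}$$
Whenever $E_H(t)\le h^2$, (6) and the quadratic features give $|E_L(t)-E_{L'}(t)|\le1$.

*Case 1: $t\notin T$.* Either $E_H(t)>h^2$, or both $E_L(t)$ and $E_{L'}(t)$ exceed $h^2$. By (4), both characteristic functions have modulus at most $\eta$.

*Case 2: $t\in T$.* Put $v_i=r_i\cdot x(t)$ and $\omega(v)=\ln((1+e^{2\pi\mathrm iv})/2)$. Then $\varphi_L(t)=\exp\sum_{i\in L}\omega(v_i)$, and likewise for $L'$. The function $\omega$ is analytic for $|v|<1/2$, so its $j$-th Taylor coefficient is $O(4^j)$. Let $\tilde\omega$ be its Taylor polynomial of degree $2h+1$, and put $\tilde v_i=\sum_j\gamma_j(t)(r_i\cdot b_j)$. There are three errors to bound.

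- By (6), $|\omega(v_i)-\tilde\omega(v_i)|=O((4|v_i|)^{2h+2})=O(\eta^2v_i^2)$. Over $L$ or $L'$, this sums to $O(h^2\eta^2)$.
- We have $|v_i-\tilde v_i|\le2dh^3\xi$, and $\tilde\omega'=O(1)$ on $[-1/8,1/8]$. Replacing every $v_i$ by $\tilde v_i$ thus costs $O(h^4\eta^2)$ in total.
- The number $\tilde\omega(\tilde v_i)$ is a linear combination of the monomial features of $i$. Its coefficients do not depend on $i$, and their absolute values sum to $\sum_{j\le2h+1}O((8d)^j)=2^{O(h\log h)}$. Its sums over $L$ and $L'$ therefore differ by at most $2^{O(h\log h)}\eta^2$.

Altogether, $|\sum_L\omega(v_i)-\sum_{L'}\omega(v_i)|\le\eta$. Both sums have nonpositive real part, so $|\varphi_L(t)-\varphi_{L'}(t)|\le\eta$. Multiplying by $\varphi_H(t)$ proves (8).

By Fact A and the features $\min(u_{i,a}^2,1)$, Lemma 2 applies to the rescaled sums over $K$ and $K'$ with $m=\lceil C_0^2/\delta^2\rceil+1$. Since $S_K$ and $S_{K'}$ are integral, we need only consider thresholds $y\in(\mathbb Z+\frac12)^c$. For these, (3) gives $\Pr[|S_{K,a}-y_a|<\tau_a/2]\le2\delta$. Also, $1/m+\eta m^{3c}=O(\delta)$. This proves (1) for $\rho=0$.

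Finally, the sums of $r_i$ over $L$ and $L'$ agree exactly in their integer entries and within $\eta^2$ in the others. By (2), $|w(K)_a-w(K')_a|<\tau_a$. If $\tau_a=1$, the two totals are equal. Otherwise, by (3), moving the $a$-th threshold by less than $\tau_a$ changes the probability for $S_K$ by at most $2\delta$. This proves (1) for every $\rho$. ∎

The same list handles control by *adding* players. Build it for the pool of new players, and note that conditioning on the old players' votes only shifts $y$ in (1).

We turn to the lower bound.

**Theorem 3.** *3-Dimensional-Matching with $m$ labels reduces, in time $2^{O(\log^2m)}$, to each of the three margin problems. The resulting WVG has $n=2^{\Theta(\log^2m)}$ players, a fixed quota, weights bounded by $n^{O(1)}$, and margin $\varepsilon=1/n$.*

The next lemma, proved in Appendix B, provides the matching test. It would suffice if the chair could delete only triples. Recall that $m=2^d$ and $f=|F|$, and put $k=f-m$.

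**Lemma 4.** *Given $F$ and $\sigma\in\{0,1\}$, one can construct in polynomial time an equation*
$$\sum_{i\in F}\alpha_iX_i+\sum_{j=1}^s\alpha_j'z_j=t\tag{9}$$
*with $s=\Theta(d^2)$ even and positive integer coefficients at most $2^{O(d^2)}$, with the following properties. It has a $0/1$ solution, and every such solution satisfies $\sum_jz_j=s/2$. For $K\subseteq F$, let $P(K)$ be the probability that (9) holds when $X_i=0$ for $i\notin K$ and all other variables are uniform bits. Then:*

1. *$P(F)\le1/8$;*
2. *$P(K)-P(F)=-\sigma k2^{-s}$ if $K$ is a perfect matching;*
3. *$P(K)-P(F)\ge k2^{-s}$ for every other $K$ with $m\le|K|<f$.*

*Proof of Theorem 3.* Take equation (9), and put
$$\nu=16^s,\quad u=\nu/2,\quad B=1+\sum_i\alpha_i+\sum_j\alpha_j',\quad t^*=uB+t,\quad\Omega=4(\nu+1)B.$$
Note that $0\le t<B$. Set $\alpha'_j=0$ for $s<j\le\nu$. Table 1 defines two games, each with deletion limit $k$. They have $n=\nu+f+3$ players and satisfy the stated size bounds.

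**Table 1.** The games in the proof of Theorem 3.

| Group | Number of players | Weights in $\mathcal G^-$ | Weights in $\mathcal G^+$ |
|---|---|---|---|
| $p$ | $1$ | $\Omega-t^*$ | $\Omega-1-uB$ |
| triples | $f$ | $\alpha_i$ | $\alpha_i$ |
| ballast | $\nu$ | $B+\alpha_j'$ | $B+\alpha_j'$ |
| guard $g_1$ | $1$ | $\Omega-1-t^*$ | $\Omega-1-t^*$ |
| guard $g_2$ | $1$ | $\Omega-(u+1)B$ | $\Omega-uB$ |
| *quota* | | $\Omega$ | $2\Omega-1-uB$ |

Consider a random coalition of the players remaining after a deletion. Let $S$ be the weight of its triples and ballast players, and let $C$ be its number of ballast players. Then $S<\Omega/4$ and $\lfloor S/B\rfloor=C$. Player $p$ is decisive under the following conditions.

| Guards in the coalition | in $\mathcal G^-$ | in $\mathcal G^+$ |
|---|---|---|
| none | $S\ge t^*$ | never |
| $g_1$ only | $S\le t^*$ | $S>t^*$ |
| $g_2$ only | $C\le u$ | $C\ge u$ |
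| both | never | $S<t^*$ |

If no guard is deleted, the indices $\beta^-$ and $\beta^+$ of $p$ therefore satisfy
$$4\beta^-=1+\Pr[S=t^*]+\Pr[C\le u],\qquad4\beta^+=1-\Pr[S=t^*]+\Pr[C\ge u].\tag{10}$$
Let $\kappa_0=2^{-\nu}\binom{\nu}{\nu/2}$ and $\kappa=2^{-(\nu-s)}\binom{\nu-s}{(\nu-s)/2}$. The standard bounds on central binomial coefficients give $(2\nu)^{-1/2}\le\kappa_0\le\kappa\le2\kappa_0$. Write $\Delta^\pm$ for the changes in $\beta^\pm$, and let $M$ be admissible.

*Case 1: $M$ contains only triples.* The event $S=t^*$ occurs exactly when (9) holds and half of the last $\nu-s$ ballast players are present. Its probability is $\kappa P(F\setminus M)$, so
$$\Delta^-(M)=-\Delta^+(M)=\tfrac\kappa4\big(P(F\setminus M)-P(F)\big).$$
Note that $\frac\kappa42^{-s}\ge8^{-s}/6\ge1/n$.

*Case 2: $M$ contains a ballast player but no guard.* Deleting one ballast player raises $\Pr[C\le u]$ by $\kappa_0/2$ and lowers $\Pr[C\ge u]$ by $\kappa_0/2$. Further deletions cannot reverse these changes. The term $\Pr[S=t^*]$ starts at $\kappa P(F)\le\kappa_0/4$, so it can fall by at most that much. By (10),
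$$\Delta^-(M)\ge\kappa_0/16\ge1/n\qquad\text{and}\qquad\Delta^+(M)\le-1/n.$$

*Case 3: $M$ contains a guard.* By (10), both original indices are $3/8+o(1)$ as $d\to\infty$. Since $k\le m^3=o(\sqrt\nu)$, both $\Pr[C>u]$ and $\Pr[C\ge u]$ are still $1/2+o(1)$ after the deletion.

In $\mathcal G^-$, if one guard survives, the new index is at least $\frac12(\Pr[S\ge t^*]+\Pr[S\le t^*])\ge\frac12$. If none survives, it is at least $\Pr[C>u]$. In $\mathcal G^+$, the new index is at most $\frac12\Pr[C\ge u]$. Hence $\Delta^-(M)\ge1/10$ and $\Delta^+(M)\le-1/10$.

Use $\mathcal G^-$ with $\sigma=1$ for decreasing, $\mathcal G^+$ with $\sigma=1$ for increasing, and $\mathcal G^-$ with $\sigma=0$ for maintaining. We show that $F$ has a perfect matching if and only if we obtain a yes-instance, and that the promise always holds.

*Only if:* Delete the $k$ triples outside a perfect matching. By Case 1 and Lemma 4, the three changes are at most $-1/n$, at least $1/n$, and exactly $0$, respectively.

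*If:* Suppose there is no perfect matching. By Lemma 4 and the three cases, every admissible $M$ has $\Delta^-(M)\ge1/n$ and $\Delta^+(M)\le-1/n$. We obtain no-instances of all three problems. ∎

Together, the two theorems give the classification.

**Theorem 5.** *Each of the three margin problems is a promise problem in NP and can be solved in time $2^{2^{O(\sqrt{\log\ell})}}$. If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then:*

1. *none of them is NP-hard under polynomial-time many-one reductions;*
2. *none of them can be solved in time $2^{2^{o(\sqrt{\log n})}}$, even for $\varepsilon=1/n$ and polynomially bounded weights.*

*Under that assumption, in particular, there is no quasipolynomial algorithm, and the $O$ in Theorem 1 cannot be replaced by $o$.*

*Proof.* For membership in NP, guess $M$ and estimate $\Delta(M)$ within $\varepsilon/4$ by Fact B. For the time bound, obtain $M$ from Theorem 1 with error $\varepsilon/4$ instead, and use $n,1/\varepsilon\le\ell$. This bound is $2^{\ell^{o(1)}}$, so NP-hardness would give $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

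In Theorem 3, $\sqrt{\log n}=\Theta(\log m)$. An algorithm as in the second statement would thus solve 3-Dimensional-Matching in time $2^{m^{o(1)}}$, with the same consequence. ∎

Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, Theorem 1 does not carry over to the Shapley–Shubik index. That index is the probability that $p$ is decisive for her predecessors in a random ordering, and it gives small coalitions substantial weight.

**Proposition 6.** *It is NP-hard to find an admissible set that minimizes the Shapley–Shubik index of $p$ in a WVG up to additive error $n^{-4}$.*

*Proof.* Given a graph on vertices $1,\dots,v$, let $q=2^{v+3}$ and $w_p=1$. Create a player of weight $2^i$ for each vertex $i$, and one of weight $q-1-2^i-2^j$ for each edge $\{i,j\}$. Then $p$ is decisive exactly for the coalitions consisting of an edge and its two endpoints.

At most $k$ deletions can destroy all these coalitions if and only if the graph has a vertex cover of size at most $k$, since a deleted edge can be replaced by an endpoint. If all are destroyed, the index is $0$. Otherwise it is at least $6/n^4$. ∎

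## 4 Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we have determined the cost of controlling Penrose–Banzhaf power by deleting players with an inverse-polynomial additive margin, up to the constant in the top exponent and for all five goals. Under this assumption, the $\mathrm{NP}^{\mathrm{PP}}$-hardness of [15], and even NP-hardness, must rely on differences in power smaller than every inverse polynomial. Noticeable attacks remain intractable, but can be found in subexponential time.

Several questions remain. Our lower bound keeps the quota fixed, and we do not know whether it holds for a simple-majority quota that is rescaled after the deletion. Our results do not address relative margins or the normalized Penrose–Banzhaf index. It would also be interesting to know whether the exponent of $n$ can be reduced to $O(\log(1/\varepsilon))$ at the price of a factor depending only on $\varepsilon$.

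## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.

[2] H. Aziz, Y. Bachrach, E. Elkind, and M. Paterson. False-name manipulations in weighted voting games. *J. Artif. Intell. Res.* 40, 2011.

[3] G. Chalkiadakis, E. Elkind, and M. Wooldridge. *Computational Aspects of Cooperative Game Theory.* Morgan & Claypool, 2011.

[4] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.

[5] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Relat. Fields* 162, 2015.

[6] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. *SODA*, 2018. arXiv:1712.00918.

[7] I. Diakonikolas, D. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016.

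[8] P. Dubey and L. Shapley. Mathematical properties of the Banzhaf power index. *Math. Oper. Res.* 4, 1979.

[9] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 9, 1968.

[10] P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

[11] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.

[13] J. Kaczmarek and J. Rothe. Controlling weighted voting games by deleting or adding players with or without changing the quota. *Ann. Math. Artif. Intell.* 92, 2024.

[14] J. Kaczmarek and J. Rothe. Control by adding players to change or maintain the Shapley–Shubik or the Penrose–Banzhaf power index in weighted voting games is complete for $\mathrm{NP}^{\mathrm{PP}}$. arXiv:2408.09953, 2024.

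[15] J. Kaczmarek and J. Rothe. Control by deleting players from weighted voting games is $\mathrm{NP}^{\mathrm{PP}}$-complete for the Penrose–Banzhaf power index. arXiv:2508.13868, 2025.

[16] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[17] T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

[18] A. Rey and J. Rothe. False-name manipulation in weighted voting games is hard for probabilistic polynomial time. *J. Artif. Intell. Res.* 50, 2014.

[19] A. Rey and J. Rothe. Structural control in weighted voting games. *B.E. J. Theor. Econ.* 18, 2018.

[20] R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16, 2007.

[21] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169, 2009.

[22] M. Zuckerman, P. Faliszewski, Y. Bachrach, and E. Elkind. Manipulating the quota in weighted voting games. *Artif. Intell.* 180–181, 2012.

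## A Full Proof of Lemma 2

Let $R(z)$ be $0$ for $z\le1/2$, $1$ for $z\ge1$, and linear in between. The indicator of $z\ge y$ lies between $\prod_aR(z_a-y_a+\frac12)$ and $\prod_aR(z_a-y_a+1)$. It equals both unless $|z_a-y_a|<1/2$ for some $a$. It therefore suffices to prove, for every $y$, that
$$\Big|\mathbb E\prod_aR(Z_a-y_a)-\mathbb E\prod_aR(Z_a'-y_a)\Big|=O(1/m+\eta m^{3c}).\tag{11}$$
The tent function $g(z)=R(z)-R(z/2)$ is nonnegative and supported on $[1/2,2]$, and $R(z)=\sum_{j\ge0}g(z/2^j)$. We show that only a few of these terms matter.

Fix $a$. At most $m$ summands of $Z_a$ have coefficient larger than $1$ in absolute value. The sum of the others has some mean $\mu$ and variance at most $m/4$. Call a number *typical for $Z_a$* if it is within $m$ of $\mu$ plus a subset sum of the large coefficients. By Chebyshev's inequality, $Z_a$ is atypical with probability at most $1/(4m)$. Define typical numbers for $Z'_a$ in the same way. Let $J_a$ consist of those $j\ge0$ for which $g((z-y_a)/2^j)\ne0$ at some $z$ typical for $Z_a$ or $Z'_a$.

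We claim that $|J_a|=O(m^2\log m)$. The reason is that subset sums occupy few scales, as in a lemma of Goemans (see [17]). It suffices to treat $Z_a$. There are $O(\log m)$ indices with $2^j<4m$. For any other relevant $j$, the interval $[2^{j-2},2^{j+2}]$ contains a subset sum of a fixed collection of at most $m+1$ reals, namely the large coefficients and $\mu-y_a$.

Let $s_1$ be the least positive subset sum, and let $s_{l+1}$ be the least one exceeding $(m+2)!\,s_l$. The $0/1$ vectors defining these sums are linearly independent. Otherwise Cramer's rule would express the first dependent vector through its predecessors, with coefficients at most $(m+1)!$ in absolute value, contradicting the growth of the sums. Thus at most $m+1$ intervals $[s_l,(m+2)!\,s_l]$ cover all positive subset sums, and the claim follows.

Put $f_a(z)=\sum_{j\in J_a}g((z-y_a)/2^j)$. This function takes values in $[0,1]$ and equals $R(z-y_a)$ at typical points. Replacing the products in (11) by $f(z)=\prod_af_a(z_a)$ thus costs $O(1/m)$.

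Since $|\hat g(t)|=O(\min(1,t^{-2}))$, each $\hat f_a$ has $L^1$-norm $O(m^3)$, of which $O(\eta\sum_j2^{-j})=O(\eta)$ lies outside $[-1/\eta,1/\eta]$. Hence $\hat f$ has $L^1$-norm $O(m^{3c})$, of which $O(\eta m^{3c})$ lies outside the cube. Fourier inversion gives
$$|\mathbb Ef(Z)-\mathbb Ef(Z')|\le\int|\hat f|\,|\varphi_Z-\varphi_{Z'}|=O(\eta m^{3c}).$$
This proves (11). ∎

## B Full Proof of Lemma 4

Write $\mathbb E_K$ for expectation when $X_i=0$ for $i\notin K$ and the other $X_i$ are uniform bits.

**A test for perfect matchings.** For a position $e\in\{1,2,3\}$ and a label $a\in\{0,1\}^d$, let
$$L_{e,a}=\sum_{i\in F}X_i\,(1+|i_e\oplus a|),$$
where $|\cdot|$ is Hamming weight. With $R=m^5$, we have $0\le L_{e,a}/R\le1/m$. Put
$$\lambda(x)=\ln\frac{1+\exp x}2,\qquad\psi(a)=\lambda\Big(\frac{1+|a|}R\Big),\qquad U_e(a)=\sum_{i\in K}\psi(i_e\oplus a).$$
By independence, $\mathbb E_K\exp(L_{e,a}/R)=\exp U_e(a)$.

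For $I\subseteq\{1,\dots,d\}$, let $\chi_I(a)=(-1)^{\sum_{l\in I}a_l}$ and $\hat\psi(I)=\frac1m\sum_a\psi(a)\chi_I(a)$. We claim that
$$|\hat\psi(I)|\ge m^{-6d}\qquad\text{for all }I\ne\emptyset.\tag{12}$$
Let $j=|I|$. The signed sum over the coordinates in $I$ is a $j$-fold finite difference. Hence $\hat\psi(I)$ equals $(-2R)^{-j}$ times an average of $\lambda^{(j)}$ over points of $[1/R,(d+1)/R]$.

On that interval, $\lambda'(x)=\frac12+\frac12\tanh\frac x2\ge\frac12$. For $j\ge2$, the partial fraction expansion of $\tanh$ gives
$$\lambda^{(j)}(x)=(-1)^{j-1}(j-1)!\sum_{l\in\mathbb Z\text{ odd}}(x-\mathrm i\pi l)^{-j}.$$
Let $j$ be even and $0\le x\le1/j$. After multiplication by $(-1)^{j/2}$, every term of the sum has argument at most $1/\pi$ in absolute value. The terms with $l=\pm1$ have modulus at least $4^{-j}$. Thus $\lambda^{(j)}$ has constant sign and modulus at least $4^{-j}$ on $[0,1/j]$.

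For odd $j\ge3$ we have $\lambda^{(j)}(0)=0$, because $\lambda(x)-x/2$ is even. Integrating $\lambda^{(j+1)}$ shows that $\lambda^{(j)}(x)$ has constant sign and modulus at least $x4^{-j-1}$ on $(0,1/(j+1)]$. Since $(d+1)/R\le1/(d+1)$, every case yields $|\hat\psi(I)|\ge(8R)^{-d-1}\ge m^{-6d}$ for large $d$. This proves (12).

Now let $|K|=m$. Then $0\le U_e\le1$, the mean of $U_e$ is $\mu=m\hat\psi(\emptyset)$ regardless of $K$, and
$$\hat U_e(I)=\hat\psi(I)\sum_{i\in K}\chi_I(i_e).$$
If every label occurs in position $e$, then $U_e$ is constant. Otherwise the last sum is a nonzero integer for some $I\ne\emptyset$, and Parseval's identity gives $\sum_a(U_e(a)-\mu)^2\ge m^{1-12d}$. Using $\exp x\ge1+x+x^2/3$ for $x\ge-1$, we obtain
$$\sum_{e,a}\mathbb E_K\exp(L_{e,a}/R)\ \begin{cases}=3m\exp\mu&\text{if $K$ is a perfect matching,}\\ \ge3m\exp\mu+m^{-12d}&\text{otherwise.}\end{cases}\tag{13}$$

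**Making the test integral.** Truncate the exponential series after degree $D=13d$. This lowers the sum in (13) by at most $3m^{-13d}<m^{-12d}$. Clearing denominators gives the integer polynomial
$$\Pi(X)=\sum_{e,a}\sum_{j=0}^DL_{e,a}^{\,j}\prod_{l=j+1}^D(lR).$$
It has degree $D$, so $\Phi(K)=2^D\mathbb E_K\Pi$ is an integer between $0$ and $2^{O(d^2)}$.

For a perfect matching, the distribution of each $L_{e,a}$ depends only on $d$. So $\Phi$ takes a value $\Phi^*$ that can be computed without knowing a matching. By (13), every other $K$ of size $m$ has $\Phi(K)\ge\Phi^*+1$. Both $\Phi^*$ and $\Phi(F)$ are computable in polynomial time, by dynamic programming over the values of $L_{e,a}$.

**Comparing with the original set.** Put $V=2\Phi(F)-2\Phi^*-\sigma$ and $W=k(|V|+2\Phi^*+2)$. Define
$$\Gamma(K)=2k\Phi(K)-V(|K|-m)+W(|K|-m)(f-|K|).$$
Then $\Gamma(F)=k(2\Phi^*+\sigma)$. For $|K|=m$, the difference $\Gamma(K)-\Gamma(F)$ equals $-\sigma k$ if $K$ is a perfect matching and is at least $k$ otherwise. For $m<|K|<f$, it is at least $W-k|V|-\Gamma(F)\ge k$. It remains to realize $2^{-s}\Gamma$, up to an additive constant, as the probability $P$.

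Let $Y=\sum_iX_i$. We have $\mathbb E_K[2Y]=|K|$ and $\mathbb E_K[4Y^2-2Y]=|K|^2$. So $\Gamma(K)$ differs by a constant from
$$\mathbb E_K[2^{D+1}k\,\Pi+4WY(f-Y)+AY],\qquad\text{where }A=2W(m-f+1)-2V.$$
Let $\tilde Y=Y$ if $A\ge0$, and $\tilde Y=f-Y$ otherwise. Then $\Gamma(K)$ differs by a constant from $\mathbb E_K\Xi$, where
$$\Xi(X)=2^{D+1}k\,\Pi(X)+4WY(f-Y)+|A|\tilde Y>0.$$

**Counting $\Xi$ with a small circuit.** Let $Y_{e,l}=\sum_iX_i(i_e)_l$. We describe a Boolean circuit of size $O(d^2)$ that receives the binary digits of the $3d+1$ numbers $Y$ and $Y_{e,l}$, together with a witness, and accepts exactly $\Xi(X)$ witnesses.

A witness consists of a selector for one of the three terms of $\Xi$, an index $(e,a,j)$, a number $r_0$ of $O(d^2)$ bits, and numbers $r_1,\dots,r_D$ of $\Theta(d)$ bits each. Depending on the selector, the circuit checks one of the following:

1. the index is valid, $r_0<2^{D+1}k$, $r_l<L_{e,a}$ for $1\le l\le j$, and $r_l<lR$ for $l>j$;
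2. $r_0<4W$, $r_1<Y$, $r_2<f-Y$, and all other fields are zero;
3. $r_0<|A|$, $r_1<\tilde Y$, and all other fields are zero.

The number $L_{e,a}$ is $Y$ plus $d$ terms, each equal to $Y_{e,l}$ or $Y-Y_{e,l}$ according to the bit $a_l$. The circuit thus performs $O(d)$ additions, selections, and comparisons on $O(d)$-bit numbers, and $O(1)$ comparisons on $O(d^2)$-bit numbers. Its size is $O(d^2)$.

**From the circuit to one equation.** We use the standard parsimonious encoding. Introduce a $0/1$ variable for each input bit and each gate, and impose the following equations.

- For each of $Y$ and $Y_{e,l}$, its defining sum minus the value of its binary digits is zero.
- An AND gate with inputs $x,y$ and output $z$ gives $x+y=2z+z'$, with a new variable $z'$. A NOT gate gives $x+z=1$. Constants are fixed, and the output is set to $1$.
- Every variable $z$ introduced so far receives a partner $\bar z$ with $z+\bar z=1$.

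Call all these auxiliary variables $z_1,\dots,z_s$. Then $s=\Theta(d^2)$ is even, and for each $X$ the system has exactly $\Xi(X)$ solutions. Append the redundant equation $\sum_jz_j=s/2$ as the last one.

Give each equation a radix equal to one plus the sum of the absolute values of its coefficients and right-hand side. Multiply each equation by the product of the preceding radices, and add the results. The combined equation has the same $0/1$ solutions, because the first nonzero residual would have to be divisible by its radix.

There are $O(d)$ radices of size $m^{O(1)}$ and $O(d^2)$ of constant size, so all coefficients are at most $2^{O(d^2)}$. The $X_i$ occur only with nonnegative coefficients, and each occurs in the equation for $Y$, so $\alpha_i>0$. The multiplier of the last equation exceeds the absolute value of all other contributions to the coefficient of $z_j$ combined, so $\alpha_j'>0$.

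We have obtained (9), with $P(K)=2^{-s}\mathbb E_K\Xi$. The partner equations give $P(F)\le2^{-s/2}\le1/8$. Finally, $P(K)-P(F)=2^{-s}(\Gamma(K)-\Gamma(F))$, which gives the other two properties. ∎
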